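\documentclass[journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pr}{\mathsf{p}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\title{Uniqueness and Multiplicity of Equilibria in\\ Global Games with Noisy Information Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a global game with noisy information sharing, each of $n$ agents observes a fundamental $\theta$ in Gaussian noise, receives the other agents' observations over Gaussian channels, and chooses between a safe action and a risky action with linear payoff. For a flat prior, Mahdavifar, Beirami, Touri and Shamma constructed a threshold equilibrium when the noise is large, and conjectured that none exists at some noise levels. We disprove the conjecture. At all positive noise levels a threshold equilibrium exists, it is the essentially unique rationalizable profile, and best responses converge to it geometrically. We then turn to informative priors and identify an explicit index $\Gamma$. For log-concave priors of bounded curvature the equilibrium is unique if $\Gamma<2\pi$. A Gaussian prior in the same class gives several equilibria once $\Gamma$ exceeds $2\pi$ by a margin of order $n^{-1/4}$, uniformly in the noise levels. For any prior that gives mass to both dominance regions, the equilibrium is unique when the channel noise is positive and small enough. Finally, under the flat prior, uniqueness extends to non-Gaussian, dependent noise with pairwise densities and to a class of supermodular potential games.
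\end{abstract}

\section{Introduction}

Bank runs, currency attacks and uprisings are coordination problems, and under complete information they typically have many equilibria. Global games \cite{CvD,MS03} obtain a single prediction by letting each agent see the payoff-relevant fundamental only through a private noisy signal. Real agents also talk to one another, so it matters whether the prediction survives communication.

For scalar signals the theory is well developed. Frankel, Morris and Pauzner \cite{FMP} proved uniqueness in the small-noise limit by a translation argument, and Mathevet \cite{Mathevet} obtained uniqueness in finite global games from a contraction property of the best response. For linear payoffs and a Gaussian prior, Morris and Shin \cite{MS03} found the exact condition on the variances under which the equilibrium is unique for every prior mean. Communication changes the picture. Dahleh, Tahbaz-Salehi, Tsitsiklis and Zoumpoulis \cite{Dahleh} showed that noiseless sharing of signals can bring multiplicity back.

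The work closest to ours is that of Mahdavifar, Beirami, Touri and Shamma \cite{MBTS}, in which the sharing is noisy and the prior is flat. An agent then holds $n$ numbers, and her threshold is a hypersurface in $\R^n$. They proved that thresholds on the posterior mean never form an equilibrium. Their main theorem \cite[Theorem~3]{MBTS} gives a symmetric threshold equilibrium, and an iteration that approximates it, under a condition on the standard deviations $\sigma$ and $\tau$ of the observation and channel noises. The condition forces $\tau>(n-1)(n+\tau^2/\sigma^2)$, and uniqueness is obtained within a class of symmetric Lipschitz thresholds. They conjectured that existence fails for some $(\sigma,\tau)$ and asked for the exact set of parameters on which it holds.

We answer this question and then go beyond the flat Gaussian model. The first three results below concern the payoffs and noise of \cite{MBTS}.
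\begin{itemize}
\item Under the flat prior, a symmetric threshold equilibrium exists for all $n\ge2$ and $\sigma,\tau>0$, and it is essentially unique among all strategies. Its threshold function is real analytic and is approached at an explicit geometric rate. It solves a convex estimation problem and cannot be computed from fewer than $n$ linear statistics (Theorems~\ref{thm:flat} and~\ref{thm:shape}).
\item For log-concave priors of bounded curvature, we locate the boundary between uniqueness for all such priors and multiplicity for some of them. The boundary is determined up to a window that closes as $n+\tau^2/\sigma^2\to\infty$ (Theorem~\ref{thm:sharp}).
\item For any prior with mass in both dominance regions, small positive channel noise gives uniqueness, even if the private observations are poor. For priors with a finite mean we identify the equilibrium selected as $\tau\to0$ (Theorem~\ref{thm:any}).
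\item Under the flat prior, uniqueness holds for arbitrary additive noise that does not let two agents agree exactly, and for monotone potential payoffs satisfying mild regularity conditions (Theorem~\ref{thm:general}).
\end{itemize}

Several of our tools come from earlier work. The contraction argument adapts the ideas of \cite{FMP,Mathevet} to threshold surfaces, and bounding the effect of a translation on beliefs follows \cite{MS03,MShet}. The monotone iterations are those of Van Zandt and Vives \cite{VZV}. Their lattice method also yields bare existence of monotone equilibria, but neither uniqueness nor a rate. Our multiplicity proof builds a self-sustaining event in the sense of Monderer and Samet \cite{MSamet}, as Rospuskova, Tamuz and Zhang \cite{RTZ} recently did for binary signals shared without noise on a network. Summing the indifference conditions of all agents, as we do for Theorem~\ref{thm:general}, is a version of the belief constraint of S\'akovics and Steiner \cite{SS}. Selection by a potential goes back to \cite{Ui,FMP}. Global games with a multidimensional fundamental are studied in the small-noise limit in \cite{Oury}.

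Section~\ref{sec:setup} describes the model. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:num} evaluates the bounds on examples, and Section~\ref{sec:concl} lists what remains open. Gaussian computations are collected in the Appendix.

\section{Problem Setup}\label{sec:setup}

There are $n\ge2$ agents, indexed by $[n]=\{1,\dots,n\}$. Agent $i$ chooses $\alpha_i=1$ (risky) or $\alpha_i=0$ (safe) and receives
\begin{equation}\label{eq:utility}
\alpha_i\Big(\sum_{j=1}^n\alpha_j-\theta\Big).
\end{equation}
Thus the risky action is dominant when $\theta<1$, and the safe action is dominant when $\theta>n$.

\textit{Observations and Policies:} Except in Theorem~\ref{thm:general}, we work under the following assumption. Its flat case is the model of \cite{MBTS}.

\begin{assumption}\label{as:gauss}
The prior $\pr$ of $\theta$ is either Lebesgue measure (the \emph{flat} prior) or a probability measure giving positive mass to both $(-\infty,1)$ and $(n,\infty)$. Agent $i$ observes
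\[
y_i=\big(x_i,(y_{ji})_{j\ne i}\big)\in\R^n,\qquad x_j=\theta+\xi_j,\qquad y_{ji}=x_j+\zeta_{ji}.
\]
The noises $\xi_j\sim\cN(0,\sigma^2)$ and $\zeta_{ji}\sim\cN(0,\tau^2)$ are independent of each other and of $\theta$, and $\sigma,\tau>0$.
\end{assumption}

We call the last $n-1$ coordinates of an observation its \emph{messages}. A set or function on $\R^n$ is \emph{symmetric} if it is invariant under permutations of the messages. Posteriors are defined at every observation by Bayes' formula. We write $P_0$ and $E_0$ for probability and expectation over the noises alone, $\Phi$ for the standard normal distribution function, and $\one$ for the all-ones vector. A policy is a Borel map from observations to actions, possibly randomized.

\textit{Equilibrium:} A profile of policies is a (Bayesian Nash) \emph{equilibrium} if each agent's action is optimal at almost every observation. We also use interim correlated rationalizability \cite{DFM}. Start with both actions available at every observation. In each round, keep an action only if it is optimal under some belief that agrees with the agent's posterior and under which the other agents use only actions kept so far. An action kept in all rounds is \emph{rationalizable}. By induction on the rounds, every equilibrium, pure or mixed, uses only rationalizable actions almost everywhere.

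\begin{definition}\label{def:solv}
The game is \emph{threshold solvable} if there is a symmetric, real analytic function $h:\R^n\to\R$, strictly decreasing in each coordinate and normalized by $h(y+u\one)=h(y)-u$ for $u\in\R$, such that
\begin{enumerate}
\item the profile $(1_{h(y_1)\ge0},\dots,1_{h(y_n)\ge0})$ is an equilibrium, and
\item no other action is rationalizable at any $y$ with $h(y)\neq0$.
\end{enumerate}
\end{definition}

The zero set of $h$ is Lebesgue null. Hence a threshold solvable game has exactly one equilibrium up to null sets.

\textit{Coordinates:} Put
\[
\lambda=\frac{\sigma^2}{\sigma^2+\tau^2},\qquad b=\frac1{n+\tau^2/\sigma^2},\qquad a=\frac b\lambda,\qquad \eta^2=a\sigma^2=\frac{\sigma^2(\sigma^2+\tau^2)}{n\sigma^2+\tau^2}.
\]
Then $a+(n-1)b=1$, $b<1/n$ and $(1-\lambda)\eta^2=b\tau^2$. For $y=(y^{(1)},\dots,y^{(n)})$ let
\[
m(y)=ay^{(1)}+b\sum_{j\ge2}y^{(j)},\qquad w(y)=y-m(y)\one\in W:=\ker m,
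\]
and write $m_i=m(y_i)$ and $w_i=w(y_i)$. Under the flat prior, $m_i$ is the posterior mean of $\theta$. The residual $w_i$ depends on the noises only, but it tells agent $i$ something about what the others have seen.

\section{Main Results}\label{sec:main}

\subsection{A Unique Threshold Equilibrium at Every Noise Level}

Our first result removes the noise condition from the main theorem of \cite{MBTS} and extends uniqueness to all strategies.

\begin{theorem}\label{thm:flat}
Under the flat prior, the game is threshold solvable for every $n\ge2$ and all $\sigma,\tau>0$. Moreover, $\ell$ rounds of best responses, started from $h_0=\frac{n+1}2-m$, give a normalized threshold function $h_\ell$ with
\begin{equation}\label{eq:rate}
\|h_\ell-h\|_\infty\le(n-1)\Big(\frac{L_0}{1+L_0}\Big)^\ell,\qquad
L_0=\frac{n-1}{2\sqrt\pi}\sqrt{\frac1{\sigma^2}+\frac{n+2}{\tau^2}}.
\end{equation}
\end{theorem}

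Although agents do not compare their posterior mean with a constant \cite[Theorem~1]{MBTS}, they do compare a different estimate of $\theta$ with a constant. Call a Borel function $f$ \emph{equivariant} if $f(y+u\one)=f(y)+u$ for all $y$ and $u$. For equivariant $f_1,\dots,f_n$, the cost
\[
J(f_1,\dots,f_n)=\sum_iE_0\big(f_i(y_i)-\theta\big)^2+\sum_{i<k}E_0\big|f_i(y_i)-f_k(y_k)\big|
\]
does not depend on $\theta$. It charges for both error and disagreement.

\begin{theorem}\label{thm:shape}
Under the flat prior, let $\hat\theta=\frac{n+1}2-h$, so that agent $i$ takes the risky action exactly when $\hat\theta(y_i)\le\frac{n+1}2$.
\begin{enumerate}
\item[(i)] Up to null sets, $(\hat\theta,\dots,\hat\theta)$ is the only minimizer of $J$ among equivariant profiles.
\item[(ii)] The equilibrium action of agent $i$ is not almost everywhere equal to any function of fewer than $n$ linear forms in $y_i$.
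\end{enumerate}
\end{theorem}

The simulations in \cite{MBTS} restrict attention to functions of $x_i$ and $\sum_{j\ne i}y_{ji}$, and it is left open there whether the equilibrium has this form. By (ii), for $n\ge3$ it never does.

\subsection{The Uniqueness Boundary for Informative Priors}

An informative prior acts as a public signal and can destroy uniqueness. For $\nu>0$, let $\cP_\nu$ be the class of probability densities $e^{-V_0}$ with $V_0\in C^2(\R)$ and $0\le V_0''\le\nu^{-2}$. It contains every Gaussian density of variance at least $\nu^2$. Define
\begin{equation}\label{eq:Gamma}
\rho=\frac{\nu^2}{\nu^2+\eta^2},\qquad
\Gamma=\frac{(n-1)^2\,\eta^2}{\nu^4\,\big(1+\rho+2\sigma^2/\tau^2\big)}.
\end{equation}

\begin{theorem}\label{thm:sharp}
There is an absolute constant $C$ such that the following hold for all $n\ge2$ and $\sigma,\tau,\nu>0$.
\begin{enumerate}
\item[(i)] If $\Gamma<2\pi$, the game is threshold solvable for every prior in $\cP_\nu$.
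\item[(ii)] If $\Gamma\ge2\pi+C(n+\tau^2/\sigma^2)^{-1/4}$, the game with prior $\cN(\frac{n+1}2,\nu^2)$ has two symmetric pure equilibria that differ on a nonempty open set.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Fix $\sigma,\nu>0$.
\begin{enumerate}
\item[(i)] For a given $n$, the game is threshold solvable for all $\tau>0$ and all priors in $\cP_\nu$ if and only if
\[
\Gamma_\infty:=\frac{(n-1)^2\sigma^2(\nu^2+\sigma^2)}{\nu^4(2\nu^2+\sigma^2)}\le2\pi .
\]
\item[(ii)] Let $\tau_n=2\nu^2\sqrt{\pi/n}$ and $0<\varepsilon<1$, and let $n$ be large enough. If $0<\tau\le(1-\varepsilon)\tau_n$, the game is threshold solvable for all priors in $\cP_\nu$. If $\tau\ge(1+\varepsilon)\tau_n$, it has multiple equilibria for the prior $\cN(\frac{n+1}2,\nu^2)$.
\end{enumerate}
\end{corollary}

After a rescaling, $\Gamma_\infty\le2\pi$ is the condition of Morris and Shin \cite{MS03} for a Gaussian prior and no sharing. So noisy sharing never destroys the uniqueness that their condition guarantees. Accurate sharing can also create uniqueness, and for this the prior need not even have a density.

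\begin{theorem}\label{thm:any}
Fix $n$, $\sigma$ and a probability prior satisfying Assumption~\ref{as:gauss}. There is $\tau_0>0$ such that the game is threshold solvable for $0<\tau<\tau_0$. If also $E|\theta|<\infty$, then with probability tending to one as $\tau\to0$, the equilibrium action of every agent equals the indicator of
\[
\Big\{E[\theta\mid x_1,\dots,x_n]\le\tfrac{n+1}2\Big\}.
\]
\end{theorem}

At $\tau=0$, by contrast, all agents have the same posterior mean, and every common threshold in $[1,n]$ on that mean is an equilibrium.

\subsection{General Noise and Payoffs}

For the last result we keep the flat prior and drop the rest of Assumption~\ref{as:gauss}. Agent $i$ observes $y_i=\theta\one+e_i\in\R^{n_i}$, where $n_i\ge1$ and $(e_1,\dots,e_n)$ has a joint law $P_0$ that does not depend on $\theta$. Write $x_i=\theta+\xi_i$ for the first coordinate of $y_i$, and let $z_i=y_i-x_i\one$.

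The flat prior means that an agent who sees $(x_i,z_i)=(x,z)$ assigns the law $P_0(\,\cdot\mid z_i=z)$ to the noises and sets $\theta=x-\xi_i$. Null sets of observations refer to the product of Lebesgue measure and the law of $z_i$. The safe action pays zero. The risky action pays $u_i(T,\theta)$, where $T$ is the set of other agents who take it.

\begin{assumption}\label{as:general}
\begin{enumerate}
\item[(a)] $u_i(T,\theta)$ is nondecreasing in $T$. As a function of $\theta$, it is continuous, strictly decreasing and takes both signs. Also, $E_0|u_i(T,x-\xi_i)|<\infty$ for all $x\in\R$.
\item[(b)] There is a potential $G$ with $u_i(T,\theta)=G(T\cup\{i\},\theta)-G(T,\theta)$.
\item[(c)] For all $i\ne k$ and all equivariant $f_i,f_k$, we have $P_0\big(f_i(e_i)=f_k(e_k)\big)=0$.
\end{enumerate}
\end{assumption}

Condition (b) holds for any common payoff that depends on $T$ only through its size. It also holds for $u_i=\sum_{k\in T}\beta_{ik}-c_i(\theta)$ with $\beta_{ik}=\beta_{ki}\ge0$.

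Condition (c) holds whenever each pair $(e_i,e_k)$ has a Lebesgue density, because the event in (c) meets every line of direction $(\one,0)$ in a single point. This covers sharing over any directed network, provided the observation and channel noises have a joint density.

\begin{theorem}\label{thm:general}
Under the flat prior and Assumption~\ref{as:general}, there are equivariant functions $f_1,\dots,f_n$ such that $(1_{f_1(y_1)\le0},\dots,1_{f_n(y_n)\le0})$ is an equilibrium. At almost every observation, no other action is rationalizable.
\end{theorem}

Noiseless sharing shows that (c) cannot simply be omitted.

\section{Proofs}\label{sec:proofs}

We begin with two lemmas on beliefs under Assumption~\ref{as:gauss}; both are proved in the Appendix. For $t>0$, let $\phi_t$ be the $\cN(0,t^2)$ density and let $q_t(m)=\int\phi_t(m-\theta)\,\pr(\dd\theta)$. This function is positive and smooth in $(t,m)$. It and each of its $m$-derivatives are bounded, uniformly for $t$ bounded away from zero.

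Let $F_t(m)$ and $\Var_{t,m}(\theta)$ be the mean and variance of the probability measure $\phi_t(m-\theta)\pr(\dd\theta)/q_t(m)$. Differentiation under the integral gives
\begin{equation}\label{eq:F}
F_t(m)=m+t^2\frac{q_t'(m)}{q_t(m)},\qquad F_t'(m)=\frac{\Var_{t,m}(\theta)}{t^2}>0 .
\end{equation}
These measures form an exponential family in $m$, so $F_t(m)$ tends to the endpoints of the support of $\pr$ as $m\to\pm\infty$. In particular, $F_t$ takes values below $1$ and above $n$. We write $F=F_\eta$ and put
\[
\kappa^2=\frac{1+\lambda}2\eta^2,\qquad d^2=\eta^2-\kappa^2=\frac{1-\lambda}2\eta^2,\qquad \gamma^2=\frac2{\sigma^{-2}+(n+2)\tau^{-2}} .
\]

The first lemma shows that the prior enters agent $i$'s beliefs about agent $k$ through a single scalar.

\begin{lemma}\label{lem:tilt}
The posterior of $\theta$ given $y_i$ is proportional to $\phi_\eta(m_i-\theta)\pr(\dd\theta)$, so its mean is $F(m_i)$. Fix $k\ne i$ and let $D=m_k-m_i$.
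\begin{enumerate}
\item[(i)] Under $P_0$, the conditional law of $D$ given $(w_i,w_k)$ is Gaussian with variance $\gamma^2$.
\item[(ii)] There is a linear function $A$ of $(D,w_i,w_k)$ which, under $P_0$, is $\cN(0,d^2)$ and independent of $w_i$, and which has the following property. For every event $\mathcal E$ determined by $(D,w_i,w_k)$,
\[
P(\mathcal E\mid y_i=m\one+w)=E_0\big[r(m,A)1_{\mathcal E}\mid w_i=w\big],\qquad r(m,A):=\frac{q_\kappa(m-A)}{q_\eta(m)} .
\]
\end{enumerate}
\end{lemma}

A set $S\subseteq\R^n$ is \emph{decreasing} if $y\in S$ and $y'\le y$ imply $y'\in S$.

\begin{lemma}\label{lem:post}
Let $k\ne i$.
\begin{enumerate}
\item[(i)] For every Borel set $S$, the function $y\mapsto P(y_k\in S\mid y_i=y)$ is real analytic. If $S$ is decreasing, the function is nonincreasing in each coordinate.
\item[(ii)] Let the prior be $\cN(0,\nu^2)$, or let it be flat and put $\rho=1$. Let $\omega=(1-b)(1-\lambda)$, so that $\lambda+b(1-\lambda)+\omega=1$. Given $y_i$, the vector $y_k$ is Gaussian, and
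\begin{align}
E[x_j\mid y_i]&=\lambda y_{ji}+(1-\lambda)\rho\,m_i\qquad(j\ne i),\label{eq:meanx}\\
E[m_k\mid y_i]&=(\lambda+\omega\rho)\,m_i+b(1-\lambda)\,y_{ki},\label{eq:meanm}\\
v^2:=\Var(m_k\mid y_i)&=\eta^2\big[(1-\lambda)\big(1+(n-2)\lambda b\big)+\omega^2\rho\big].\label{eq:varm}
\end{align}
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:flat}}

The idea is to write each threshold surface as a graph over $W$, in the direction $\one$. If the opponents' surfaces and an agent's observation are moved together in this direction, her estimate of $\theta$ rises, while her forecast of the opponents' actions changes only through the weight $r$. When the first effect dominates, the best response is a contraction. We prove this for a general prior, since we will use it three times.

Let $I=[m_-,m_+]=F^{-1}([1,n])$, and define
\[
\Lambda(m)=\tfrac12E_0|\partial_mr(m,A)|,\qquad
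c=\inf_{m\in I}\big(F'(m)-(n-1)\Lambda(m)\big),\qquad
L=\frac{n-1}{\sqrt{2\pi}\,\gamma}\cdot\frac{\sup_\R q_\kappa}{\min_Iq_\eta}<\infty .
\]

\begin{proposition}\label{prop:main}
If $c>0$, the game is threshold solvable. For any $m_0\in I$, the best responses started from $h_0=m_0-m$ satisfy
\[
\|h_\ell-h\|_\infty\le(m_+-m_-)\Big(\frac L{L+c}\Big)^\ell .
\]
\end{proposition}

\begin{IEEEproof}
For a bounded symmetric Borel function $g:W\to\R$, let $h_g(y)=g(w(y))-m(y)$ and $S_g=\{h_g\ge0\}$. If all opponents take the risky action on $S_g$, the expected payoff of the risky action at $y=m\one+w$ is
\[
H_g(m,w)=1+\sum_{k\ne i}P(y_k\in S_g\mid y_i=y)-F(m).
\]
We also write this as $H_g(y)$. It does not depend on $i$, is symmetric, and is nondecreasing in $g$. It is real analytic by Lemma~\ref{lem:post}(i) and the analyticity of the exponential-family mean $F$.

\textit{Step 1: two estimates.} By Lemma~\ref{lem:tilt}(ii), the $k$th term of the sum equals
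\begin{equation}\label{eq:term}
E_0\big[r(m,A)\,1_{D\le g(w_k)-m}\mid w_i=w\big].
\end{equation}
Replacing $(g,m)$ by $(g+\delta,m+\delta)$ leaves the indicator unchanged. Since $E_0r(m,A)=1$ for all $m$, we have $E_0\partial_mr=0$. As $A$ is independent of $w_i$, every event $\mathcal E$ therefore satisfies
\[
E_0[\partial_mr\;1_{\mathcal E}\mid w_i=w]\le E_0(\partial_mr)^+=\Lambda(m).
\]
Integrating from $m$ to $m+\delta$ gives
\begin{equation}\label{eq:shift}
H_{g+\delta}(m+\delta,w)\le H_g(m,w)-c\delta\qquad(\delta\ge0,\ \ m,m+\delta\in I).
\end{equation}
Next, by Lemma~\ref{lem:tilt}(i), the conditional density of $D$ given $(w_i,w_k)$ is at most $1/(\sqrt{2\pi}\gamma)$. Bounding $r$ in \eqref{eq:term} by $\sup q_\kappa/\min_Iq_\eta$, we obtain
\begin{equation}\label{eq:lip}
H_{g+\delta}(m,w)\le H_g(m,w)+L\delta^+\qquad(\delta\in\R,\ m\in I).
\end{equation}

\textit{Step 2: the best response.} We have $H_g>0$ for $m<m_-$ and $H_g<0$ for $m>m_+$. By \eqref{eq:shift} and $H_g\le H_{g+\delta}$, we also have $\partial_mH_g\le-c$ on $I$. Hence $H_g(\cdot,w)$ has exactly one zero, denoted by $\cB g(w)$. This zero lies in $I$, and $S_{\cB g}=\{H_g\ge0\}$. The function $\cB g$ is symmetric, and it is real analytic by the implicit function theorem. So $\cB$ maps the complete metric space $\cG$ of symmetric Borel functions $W\to I$, with the uniform norm, into itself.

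\textit{Step 3: contraction.} Let $g,g'\in\cG$ and $\delta=\|g-g'\|_\infty$. Fix $w$, let $m=\cB g(w)$, and suppose that $\cB g'(w)=m+\varepsilon$ with $\varepsilon>0$. By monotonicity, \eqref{eq:shift} and \eqref{eq:lip},
\[
0=H_{g'}(m+\varepsilon,w)\le H_{g+\delta}(m+\varepsilon,w)\le H_{g+\delta-\varepsilon}(m,w)-c\varepsilon\le L(\delta-\varepsilon)^+-c\varepsilon .
\]
Thus $\varepsilon\le L\delta/(L+c)$. Exchanging $g$ and $g'$ shows that $\cB$ is a contraction with modulus $L/(L+c)$. Let $g^*$ be its fixed point and let $h=h_{g^*}$. Then $h$ is symmetric, analytic and normalized. It defines an equilibrium, and the stated rate holds.

\textit{Step 4: monotonicity.} Suppose that $h_g$ is nonincreasing in each coordinate. Then $S_g$ is decreasing. By Lemma~\ref{lem:post}(i), $F'>0$ and $a,b>0$, the function $H_g$ is strictly decreasing in each coordinate of $y$. Since $h_{\cB g}(y)$ is the unique $u$ with $H_g(y+u\one)=0$, it too is strictly decreasing in each coordinate. Starting from a constant $g$ and passing to the limit, we find that $h$ is nonincreasing. One more application, with $g=g^*$, shows that it is strictly decreasing.

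\textit{Step 5: rationalizability.} Let $\underline g_1\equiv m_-$, $\bar g_1\equiv m_+$, $\underline g_{\ell+1}=\cB\underline g_\ell$ and $\bar g_{\ell+1}=\cB\bar g_\ell$. We claim that after $\ell$ rounds only the risky action is kept where $m<\underline g_\ell(w)$, and only the safe action is kept where $m>\bar g_\ell(w)$. For $\ell=1$ this is dominance.

Suppose the claim holds for $\ell$. Graphs over $W$ are null under every posterior. So any belief allowed in the next round gives the risky action an expected payoff between $H_{\underline g_\ell}$ and $H_{\bar g_\ell}$, and Step 2 yields the claim for $\ell+1$. Both sequences converge to $g^*$, which completes the proof.
\end{IEEEproof}

Under the flat prior, $q_t\equiv1$ and $F(m)=m$. Hence $\Lambda=0$, $c=1$, $I=[1,n]$ and $L=L_0$. Theorem~\ref{thm:flat} follows. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:shape}}

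Both parts come from the indifference condition on the threshold surface. By \eqref{eq:term} with $r\equiv1$, it reads
\begin{equation}\label{eq:indiff}
g^*(w)=1+\sum_{k\ne i}P_0\big(m_k-m_i\le g^*(w_k)-g^*(w)\mid w_i=w\big).
\end{equation}

(i) Let $g^\circ=g^*-\frac{n+1}2$, let $\hat\theta_i=\hat\theta(y_i)=m_i-g^\circ(w_i)$, and let $\epsilon_{ik}=\sgn(\hat\theta_i-\hat\theta_k)$. The event in \eqref{eq:indiff} is $\{\hat\theta_k\le\hat\theta_i\}$, and ties have probability zero by Lemma~\ref{lem:tilt}(i). Moreover, $m_i-\theta$ is centered and independent of $w_i$ under $P_0$ (see the Appendix). Therefore
\begin{equation}\label{eq:foc}
\sum_{k\ne i}E_0[\epsilon_{ik}\mid w_i]=2g^\circ(w_i)=-2E_0[\hat\theta_i-\theta\mid w_i].
\end{equation}
Any equivariant profile of finite cost has the form $f_i(y_i)=\hat\theta_i+\psi_i$, where $\psi_i$ is a square integrable function of $w_i$. Expand the squares, and use $|s+s'|\ge|s|+s'\sgn s$ and $\epsilon_{ki}=-\epsilon_{ik}$. This gives
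\[
J(f_1,\dots,f_n)-J(\hat\theta,\dots,\hat\theta)\ge\sum_iE_0\psi_i^2+\sum_iE_0\Big[\psi_i\Big(2(\hat\theta_i-\theta)+\sum_{k\ne i}\epsilon_{ik}\Big)\Big].
\]
The last sum vanishes by \eqref{eq:foc}, which proves (i).

(ii) Take $i=1$, so that the message from agent $k$ is the $k$th coordinate. The numbers $w^{(2)},\dots,w^{(n)}$ are free coordinates on $W$. By Lemma~\ref{lem:post}(ii) with $\rho=1$, the law of $m_k-m_1$ given $w_1=w$ is $\cN(b(1-\lambda)w^{(k)},v^2)$. Since $g^*$ is bounded, \eqref{eq:indiff} gives
\begin{equation}\label{eq:stair}
\lim_{R\to\infty}g^*(Rw)=1+\#\{k\ge2:w^{(k)}<0\}
\end{equation}
whenever $w^{(2)},\dots,w^{(n)}$ are all nonzero.

Suppose that the action is almost everywhere a function of fewer than $n$ linear forms, and let $p\ne0$ lie in their common kernel. For each $R$, the sets $S_{g^*}$ and $S_{g^*}-Rp$ agree up to a null set. By Fubini's theorem and continuity,
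\[
g^*(w+R\,w(p))-R\,m(p)=g^*(w)\qquad\text{for all }w\in W,\ R\in\R .
\]
Boundedness forces $m(p)=0$. Hence $p\in W$, and $g^*$ is constant along $p$.

Scale $p$ so that $p^{(k)}=2$ for some $k\ge2$. Choose $w\in W$ with $w^{(k)}=-1$ and $w^{(j)}=1+|p^{(j)}|$ for the other $j\ge2$. By \eqref{eq:stair}, $g^*(Rw)\to2$ while $g^*(Rw+Rp)\to1$. This is a contradiction. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:sharp}}

For (i) we verify the hypothesis of Proposition~\ref{prop:main} by bounds that are attained at the Gaussian prior. For (ii) we construct a polyhedron of observations on which risky play sustains itself, and then reflect it.

\textit{Part (i).} We use twice the fact that two nondecreasing functions of one random variable have nonnegative covariance.

First, let $X$ have density $e^{-U}$ with $0<\beta_1\le U''\le\beta_2$. Integration by parts gives $\Cov(X,U'(X))=1$, and hence $1/\beta_2\le\Var X\le1/\beta_1$. Applied to the measures in \eqref{eq:F}, this yields
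\[
\frac{\nu^2}{\nu^2+t^2}\le F_t'\le1 .
\]
In particular, $F'\ge\rho$. Put $V=-\log q_\kappa$. By \eqref{eq:F}, $V''=(1-F_\kappa')/\kappa^2$, so
\[
0\le V''\le\chi:=\frac1{\nu^2+\kappa^2}.
\]

Fix $m$ and reweight $P_0$ by $r(m,A)$. Under the new measure, $M=m-A$ has a density $e^{-U}$ with
\[
U(s)=V(s)+\frac{(s-m)^2}{2d^2}+\text{const},\qquad d^{-2}\le U''\le\beta:=\chi+d^{-2}.
\]
Let $\tilde E$ and $\widetilde{\Cov}$ refer to this measure. Then $\partial_mr=-r\,\big(V'(M)-\tilde EV'(M)\big)$, and so
\[
\Lambda(m)=\tilde E\big(V'(M)-\tilde EV'(M)\big)^+ .
\]
Since $V'$ is nondecreasing, either $\Lambda(m)=0$ or $\Lambda(m)=\widetilde{\Cov}(1_{M>s},V'(M))$ for some $s\in\R$. The function $(\chi/\beta)U'-V'$ has derivative $(\chi-V'')/(\beta d^2)\ge0$. In the second case it follows that
\[
\Lambda(m)\le\frac\chi\beta\,\widetilde{\Cov}\big(1_{M>s},U'(M)\big)=\frac\chi\beta\,e^{-U(s)} .
\]
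If $s_0$ minimizes $U$, then $e^{-U(s')}\ge e^{-U(s_0)}e^{-\beta(s'-s_0)^2/2}$ for all $s'$. Integrating over $s'$ gives $e^{-U(s_0)}\le\sqrt{\beta/2\pi}$. In either case, therefore,
\[
2\pi\Lambda(m)^2\le\frac{\chi^2}\beta=\frac{d^2}{(\nu^2+\kappa^2)(\nu^2+\eta^2)} .
\]
Finally, $\kappa^2=\eta^2-d^2$ gives
\begin{equation}\label{eq:alg}
\frac{\eta^2(\nu^2+\kappa^2)}{d^2(\nu^2+\eta^2)}=\frac{\eta^2}{d^2}-(1-\rho)=\frac{1+\lambda}{1-\lambda}+\rho=1+\rho+\frac{2\sigma^2}{\tau^2}.
\end{equation}
Comparing with \eqref{eq:Gamma}, we get $2\pi(n-1)^2\Lambda(m)^2\le\rho^2\Gamma$. Hence $c\ge\rho\big(1-\sqrt{\Gamma/2\pi}\big)>0$, and Proposition~\ref{prop:main} applies.

\textit{Part (ii).} Subtract $\frac{n+1}2$ from $\theta$ and from all signals, so that the prior becomes $\cN(0,\nu^2)$. If the opponents take the risky action on a symmetric Borel set $S$, the expected payoff of the risky action is
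\[
H_S(y)=\sum_{k\ne i}\Big(P(y_k\in S\mid y_i=y)-\frac12\Big)-\rho\,m(y).
\]

\textit{Step 1: reduction.} It suffices to find a symmetric Borel neighborhood $S$ of the origin with $H_S>0$ on $S$. Indeed, the sets $S_0=S$ and $S_{\ell+1}=\{H_{S_\ell}>0\}$ then increase. By monotone convergence, their union satisfies $S_\infty=\{H_{S_\infty}>0\}$, so it defines an equilibrium.

The set $S'=\{y:-y\notin S_\infty\}$ satisfies $H_{S'}(y)=-H_{S_\infty}(-y)$, because the joint law of the signals is invariant under a change of sign. Thus $S'=\{H_{S'}\ge0\}$ also defines an equilibrium. Near the origin, the first equilibrium is risky and the second is safe.

\textit{Step 2: the set.} A half-space $\{m\le t\}$ with $t>0$ will not do: by \eqref{eq:meanm}, it gives no control of $E[m_k\mid y_i]$. We therefore also cap each coordinate, with a lower cap for the agent's own signal. For $z,K>0$ to be chosen, put
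\[
t=\frac{zv}{\omega(1-\rho)},\qquad R=\frac{2K\tau}{1-\lambda},
\]
\[
S=\big\{y:\ m(y)\le t,\quad y^{(1)}\le t+R-K\tau,\quad y^{(j)}\le t+R\ \text{ for }j\ge2\big\}.
\]
Since $t>0$ and $R>K\tau$, this is a symmetric neighborhood of the origin.

Let $y_i\in S$ and $k\ne i$. We have $x_i\le t+R-K\tau$, and \eqref{eq:meanx} gives
\[
E[x_j\mid y_i]\le t+\lambda R=t+R-2K\tau\qquad(j\ne i).
\]
So the conditional mean of each coordinate of $y_k$ lies at least $K\tau$ below its cap. Each coordinate of $y_k$ differs from a coordinate of $y_i$ by a signed sum of at most two channel noises. All variables are jointly Gaussian, so its conditional variance is at most $2\tau^2$. The conditional probability that some coordinate exceeds its cap is thus at most $ne^{-K^2/4}\le b^{-1}e^{-K^2/4}$.

Next, \eqref{eq:meanm} gives
\[
E[m_k\mid y_i]\le(\lambda+\omega\rho)t+b(1-\lambda)(t+R)=t-zv+2Kb\tau .
\]
By \eqref{eq:varm}, $v^2\ge(1-\lambda)\eta^2=b\tau^2$. Hence $P(m_k\le t\mid y_i)\ge\Phi(z-2K\sqrt b)$.

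Finally, $(n-2)b\le1$ and $\omega\le1-\lambda$, so \eqref{eq:varm} also gives $v^2\le\eta^2(1-\lambda)^2\big(\frac{1+\lambda}{1-\lambda}+\rho\big)$. Together with $\rho/(1-\rho)=\nu^2/\eta^2$ and \eqref{eq:alg}, this yields
\[
\frac{\rho\,m(y_i)}{n-1}\le\frac{\rho t}{n-1}=\frac{z\nu^2v}{(n-1)\eta^2\omega}\le\frac z{(1-b)\sqrt\Gamma}.
\]
Combining the three estimates, we see that $H_S>0$ on $S$ provided that
\begin{equation}\label{eq:suff}
\Phi\big(z-2K\sqrt b\big)-\frac12-\frac{e^{-K^2/4}}b>\frac z{(1-b)\sqrt\Gamma}.
\end{equation}

\textit{Step 3: choice of $z$ and $K$.} The parameters of the game enter \eqref{eq:suff} only through $b$ and $\Gamma$. Take $z=b^{1/8}$ and $K^2=6\log(1/b)$. As $b\to0$, we have $2K\sqrt b=O(b^{3/8})$ and $e^{-K^2/4}/b=\sqrt b$. Since $\Phi(s)-\frac12=s/\sqrt{2\pi}+O(|s|^3)$, the left side of \eqref{eq:suff} equals
\[
\frac z{\sqrt{2\pi}}\big(1+O(b^{1/4})\big).
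\]
Hence there are absolute constants $b_0\in(0,\frac12)$ and $C_0$ such that \eqref{eq:suff} holds whenever $b\le b_0$ and $\Gamma\ge2\pi+C_0b^{1/4}$.

If $b>b_0$, take instead $K=K_0$, where $e^{-K_0^2/4}=b_0/8$, and $z=z_0=2K_0+1$. The left side of \eqref{eq:suff} is then at least $\Phi(1)-\frac58>\frac15$. As $b<\frac12$, the right side is at most $\frac15$ when $\Gamma\ge100z_0^2$. Part (ii) follows with $C=\max\{C_0,\,100z_0^2b_0^{-1/4}\}$. \hfill$\blacksquare$

\begin{IEEEproof}[Proof of Corollary~\ref{cor}]
As $\tau$ increases, $\eta$ increases and $\rho$ decreases, so $\Gamma$ is strictly increasing in $\tau$. As $\tau\to\infty$, we have $\Gamma\to\Gamma_\infty$ and $b\to0$. The two parts of Theorem~\ref{thm:sharp} now give (i).

For (ii), set $\tau=s\tau_n$ with $s>0$ fixed. As $n\to\infty$, we have $n\eta^2\to\sigma^2$, and hence $\Gamma\to2\pi s^2$. Take $s=1\pm\varepsilon$, and use the monotonicity of $\Gamma$ and the bound $b<1/n$.
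\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:any}}

As $\tau\to0$, the scalar $A$ of Lemma~\ref{lem:tilt} tends to zero, while the observation noise keeps $q_\kappa$ smooth. This makes $\Lambda$ small. The limiting behavior is then read off from a potential.

\textit{Solvability.} As $\tau\to0$, both $\eta$ and $\kappa$ tend to $\eta_0=\sigma/\sqrt n$, and $d\to0$. Choose a compact interval $I_0$ such that $F_{\eta_0}<1$ at its left end and $F_{\eta_0}>n$ at its right end. By continuity, for small $\tau$ we have $I\subseteq I_0$, and both $F'$ and $q_\eta$ are bounded below on $I_0$ by a positive constant independent of $\tau$. Now
\[
\partial_mr=\frac{q_\kappa'(m-A)-q_\eta'(m)}{q_\eta(m)}-\frac{q_\eta'(m)}{q_\eta(m)^2}\big(q_\kappa(m-A)-q_\eta(m)\big),
\]
where $q_\eta(m)=E_0q_\kappa(m-A)$ and $q_\eta'(m)=E_0q_\kappa'(m-A)$. A Lipschitz function of $A$ has standard deviation at most $d$ times its Lipschitz constant. Therefore
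\[
2\Lambda(m)\le d\Big(\frac{\|q_\kappa''\|_\infty}{q_\eta(m)}+\frac{\|q_\kappa'\|_\infty^2}{q_\eta(m)^2}\Big),
\]
which tends to zero uniformly on $I_0$. So $c>0$ for small $\tau$, and Proposition~\ref{prop:main} applies.

\textit{Selection.} Let $E|\theta|<\infty$ and $\tau<\tau_0$. For a pure profile $s$, let $N=\sum_is_i(y_i)$ and
\[
\Pi(s)=E\big[\tfrac12N(N+1)-N\theta\big].
\]
A unilateral change of policy changes $\Pi$ by exactly the change in the deviator's expected payoff.

Start from any $s$ and let the agents switch to best responses in cyclic order. Then $\Pi$ never decreases. After $\ell$ full cycles, all actions in use survive $\ell$ rounds of elimination. By Step 5 of the proof of Proposition~\ref{prop:main}, the profiles converge almost surely to the equilibrium $s^*$. Dominated convergence gives $\Pi(s^*)\ge\Pi(s)$.

Let $\bar x$ be the average of $x_1,\dots,x_n$, and put
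\[
Y=\tfrac{n+1}2-E[\theta\mid x_1,\dots,x_n]=\tfrac{n+1}2-F_{\eta_0}(\bar x).
\]
The law of $Y$ does not depend on $\tau$ and has no atom at zero. Since the channel noises are independent of $(\theta,x_1,\dots,x_n)$,
\[
\Pi(s)=E[NY]-\tfrac12E[N(n-N)].
\]
Consider the profile in which agent $i$ is risky when $F_{\eta_0}(m_i)\le\frac{n+1}2$. As $\tau\to0$, each $m_i$ tends to $\bar x$ in probability. Hence $N\to n1_{Y>0}$ in probability, and the potential of this profile tends to $nEY^+$. Since $s^*$ maximizes $\Pi$, it follows that
\[
\sum_iE\big[\,|Y|\,|s_i^*(y_i)-1_{Y>0}|\,\big]=nEY^+-\sum_iE[s_i^*(y_i)Y]\le nEY^+-\Pi(s^*)\longrightarrow0 .
\]
As $Y\neq0$ almost surely, $P(s_i^*(y_i)\ne1_{Y>0})\to0$ for each $i$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:general}}

Without a density bound, \eqref{eq:lip} is not available. Instead we add up the indifference conditions of all agents. The sum is a strictly monotone functional that vanishes at both extreme rationalizable profiles, so these profiles coincide.

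Statements about $z_i$ below hold almost surely. This causes no difficulty, because there are countably many rounds, and a null set of values of $z_k$ has conditional probability zero for almost every $z_i$.

\textit{Step 1: the extreme profiles.} Let $g=(g_1,\dots,g_n)$ be Borel functions with values in $[-\infty,\infty]$, and put $\Theta_k=g_k(z_k)-\xi_k$. Then $x_k\le g_k(z_k)$ exactly when $\theta\le\Theta_k$. Define
\[
H_i^+(x,z;g)=E_0\big[u_i(\{k\ne i:\Theta_k\ge x-\xi_i\},\,x-\xi_i)\mid z_i=z\big],
\]
and define $H_i^-$ in the same way with a strict inequality.

By Assumption~\ref{as:general}(a), both functions are finite and strictly decreasing in $x$. By monotone convergence, they are positive for very negative $x$ and negative for large $x$. Also, $H_i^-(x)\le H_i^+(x)<H_i^-(x')$ for $x'<x$. So both change sign at one and the same real number $\cB_ig(z)$, which is measurable in $z$ and nondecreasing in $g$.

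Iterate $\cB=(\cB_1,\dots,\cB_n)$ from $g\equiv+\infty$ to get a decreasing sequence $\bar g^\ell$, and from $g\equiv-\infty$ to get an increasing sequence $\underline g^\ell\le\bar g^\ell$. Their limits $\underline g\le\bar g$ are finite. By induction on the rounds, only the risky action is rationalizable where $x_i<\underline g_i(z_i)$, and only the safe action is rationalizable where $x_i>\bar g_i(z_i)$. Indeed, the beliefs allowed in round $\ell+1$ give payoffs between $H_i^-(\cdot\,;\underline g^\ell)$ and $H_i^+(\cdot\,;\bar g^\ell)$.

Both limits are fixed points of $\cB$. Monotonicity gives $\cB\bar g\le\bar g$. If $x<\bar g_i(z)$, then $H_i^+(x,z;\bar g^\ell)>0$ for all $\ell$. Dominated convergence gives $H_i^+(x,z;\bar g)\ge0$, so $\cB\bar g\ge\bar g$. The argument for $\underline g$ is the same, with $H_i^-$ and reversed inequalities.

\textit{Step 2: indifference.} Let $g$ be either $\underline g$ or $\bar g$. As functions of $x$, $H_i^+$ is left continuous and $H_i^-$ is right continuous. Hence $H_i^-\le0\le H_i^+$ at $x=g_i(z)$.

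Each $-\Theta_k$ is an equivariant function of $e_k$. By Assumption~\ref{as:general}(c), the variables $\Theta_1,\dots,\Theta_n$ are therefore almost surely distinct. So $H_i^-=H_i^+=0$ at $x=g_i(z)$, which means that
\[
E_0[X_i\mid z_i]=0,\qquad X_i:=u_i(\{k:\Theta_k>\Theta_i\},\Theta_i).
\]
In particular, $E_0[|X_i|\mid z_i]=2E_0[X_i^+\mid z_i]=2E_0[X_i^-\mid z_i]$. Where $g_i(z_i)\ge0$, we have $X_i\le u_i([n]\setminus\{i\},-\xi_i)$. Elsewhere, $X_i\ge u_i(\emptyset,-\xi_i)$. Thus $X_i$ is integrable and $E_0X_i=0$.

\textit{Step 3: summation.} For $t\in\R^n$, order the agents so that $t_{i_1}\ge\dots\ge t_{i_n}$, and let
\[
\Psi(t)=\sum_{j=1}^nu_{i_j}\big(\{i_1,\dots,i_{j-1}\},\,t_{i_j}\big).
\]
By Assumption~\ref{as:general}(b), the terms of a block of equal coordinates telescope. So $\Psi$ does not depend on how ties are ordered.

On the closed convex set where a given ordering is valid, the displayed formula is strictly decreasing in each coordinate. Any line segment splits into finitely many closed pieces, each contained in one such set. Hence $t\le t'$ and $t\ne t'$ imply $\Psi(t)>\Psi(t')$.

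Let $\underline\Theta\le\bar\Theta$ be the vectors associated with $\underline g$ and $\bar g$. By Step 2,
\[
E_0\Psi(\underline\Theta)=0=E_0\Psi(\bar\Theta).
\]
Therefore $\underline\Theta=\bar\Theta$ almost surely, that is, $\underline g=\bar g$ almost everywhere. The functions $f_i(y_i)=x_i-\bar g_i(z_i)$ have the required properties. \hfill$\blacksquare$

\section{Numerical Analysis}\label{sec:num}

The numbers in this section are evaluations of \eqref{eq:rate} and \eqref{eq:Gamma}; no simulation is involved. For the flat prior, the table gives the number of exact best-response rounds after which \eqref{eq:rate} guarantees an error below $10^{-6}$. It does not account for the cost of evaluating the integrals.

\begin{center}
\begin{tabular}{ccc|ccc}
$n$&$\sigma$&$\tau$&$L_0$&$L_0/(1+L_0)$&rounds\\\hline
2&1&3&0.339&0.253&11\\
3&1&3&0.704&0.413&17\\
3&10&30&0.070&0.066&6\\
10&1&3&3.878&0.795&70
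\end{tabular}
\end{center}

In the second row, the scheme simulated in \cite{MBTS} was reported not to converge. Theorem~\ref{thm:flat} shows that this was not caused by the absence of an equilibrium. In general, $O\big((1+n/\sigma+n^{3/2}/\tau)\log(n/\varepsilon)\big)$ rounds suffice for an error $\varepsilon<1$.

For an informative prior, take $n=3$, $\sigma=1$ and $\theta\sim\cN(2,1/4)$. Then $\Gamma_\infty=160/3>2\pi$, so by Theorem~\ref{thm:sharp}(ii) there are multiple equilibria for all large $\tau$. There is also a continuum of equilibria at $\tau=0$. At $\tau=3/4$, however, $\Gamma\approx5.71<2\pi$. The equilibrium is therefore unique for every $0<\tau\le3/4$.

\section{Conclusion}\label{sec:concl}

Under the flat prior, the Gaussian global game with noisy information sharing has a unique equilibrium at all positive noise levels, and this equilibrium is a symmetric threshold policy. This settles the question left open in \cite{MBTS}. Under a log-concave prior of bounded curvature, uniqueness holds for $\Gamma<2\pi$, and the constant $2\pi$ cannot be increased.

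Two questions remain. We have not determined what happens inside the window $2\pi\le\Gamma<2\pi+C(n+\tau^2/\sigma^2)^{-1/4}$, and we have not optimized $C$, so this window may be wide for small $n$. We also do not know whether the potential is needed in Theorem~\ref{thm:general}.

\appendix

Call a linear form in the signals a \emph{contrast} if its coefficients sum to zero. A contrast depends on the noises only. The noise in $(y_i,y_k)$ has a nonsingular covariance matrix, because $\xi_i$ and $\xi_k$ are independent and every message carries its own channel noise.

\textit{Proof of Lemma~\ref{lem:tilt}.} Since $a\sigma^2=b(\sigma^2+\tau^2)=\eta^2$, the variable $m_i-\theta$ has covariance $\eta^2$ with each coordinate of $y_i-\theta\one$. It is therefore $\cN(0,\eta^2)$ and independent of $w_i$ under $P_0$. This gives the posterior of $\theta$.

(i) The conditional law is Gaussian. Its variance is the least variance of $D$ minus a linear function of $(w_i,w_k)$. Equivalently, it is the least variance of $p\cdot y_i-p'\cdot y_k$ over weight vectors $p,p'$ that each sum to one. With the weights indexed by the agent from whom the signal originates, that variance is
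\[
\sigma^2\sum_j(p_j-p_j')^2+\tau^2\sum_{j\ne i}p_j^2+\tau^2\sum_{j\ne k}(p_j')^2 .
\]
This function is convex. It is invariant under exchanging the roles of $i$ and $k$, and under permuting the other agents. So we may take $p_i=p_k'=s_1+s_2$, $p_k=p_i'=s_2$, and $p_j=p_j'=s_3$ for $j\ne i,k$. We must then minimize
\[
2\big(\sigma^2s_1^2+\tau^2s_2^2+(n-2)\tau^2s_3^2\big)\quad\text{subject to}\quad s_1+2s_2+(n-2)s_3=1 .
\]
By the Cauchy--Schwarz inequality, the minimum is $2/\big(\sigma^{-2}+4\tau^{-2}+(n-2)\tau^{-2}\big)=\gamma^2$.

(ii) Note that $\kappa^2=\frac{\sigma^2(2\sigma^2+\tau^2)}{2(n\sigma^2+\tau^2)}$, and let
\[
M=\kappa^2\Big(\frac{x_i+x_k}{\sigma^2}+\sum_{j\ne i,k}\frac{y_{ji}+y_{jk}}{2\sigma^2+\tau^2}\Big).
\]
The coefficients sum to one, and $M-\theta$ has covariance $\kappa^2$ with the noise in each coordinate of $(y_i,y_k)$. Hence, under $P_0$, $M-\theta$ is $\cN(0,\kappa^2)$ and independent of all contrasts of $(y_i,y_k)$. These contrasts are exactly the linear functions of $Z=(D,w_i,w_k)$.

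Put $A=m_i-M$, which is a contrast. From $m_i-\theta=(M-\theta)+A$ we get $\Var A=\eta^2-\kappa^2=d^2$. Both $m_i-\theta$ and $M-\theta$ are uncorrelated with $w_i$, so $A$ is independent of $w_i$.

Let $f_Z$ be the density of $Z$ under $P_0$. After integrating out $\theta$, the pair $(M,Z)$ has density $q_\kappa(M)f_Z(Z)$. So $(m_i,Z)$ has density $q_\kappa(m_i-A)f_Z(Z)$. Now condition on $m_i=m$ and $w_i=w$. The normalizing factor is
\[
E_0[q_\kappa(m-A)\mid w_i=w]=(q_\kappa*\phi_d)(m)=q_\eta(m),
\]
which gives the formula. \hfill$\blacksquare$

\textit{Proof of Lemma~\ref{lem:post}.} Given $y_i$ and $\theta$, the variables $x_j$ with $j\ne i$ are independent, and
\begin{equation}\label{eq:xj}
x_j\sim\cN\big(\lambda y_{ji}+(1-\lambda)\theta,\ (1-\lambda)\sigma^2\big).
\end{equation}
The channel noises $\zeta_{jk}$ of agent $k$ are independent of all these variables.

(i) The posteriors of $\theta$ have increasing likelihood ratios in $m_i$, so they are stochastically increasing in $y_i$. By \eqref{eq:xj}, the conditional laws of $y_k$ at two ordered values of $y_i$ can be coupled in the same order. This proves the monotonicity.

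For analyticity, let $\varphi$ be the Gaussian density of the noise in $(y_i,y_k)$. The probability in question is $Q_S(y)/Q_{\R^n}(y)$, where
\[
Q_S(y)=\int\!\!\int_S\varphi\big((y,y')-\theta\one\big)\,\dd y'\,\pr(\dd\theta).
\]
The function $Q_{\R^n}$ is positive and bounded on $\R^n$. Adding an imaginary part $y''$ to $y$ multiplies the modulus of the integrand by at most $e^{C'|y''|^2}$, for a constant $C'$. So the integrand is entire in $y$, and the integral of its modulus is locally bounded on $\mathbb C^n$. Hence $Q_S$ extends to an entire function, and the ratio is real analytic.

(ii) Here the posterior of $\theta$ is $\cN(\rho m_i,\rho\eta^2)$. Together with \eqref{eq:xj}, this shows that $y_k$ is conditionally Gaussian and gives \eqref{eq:meanx}. Write
\[
m_k=ax_k+bx_i+b\sum_{j\ne i,k}x_j+b\sum_{j\ne k}\zeta_{jk}.
\]
Using $a\lambda=b$ and $a+(n-2)b=1-b$, we find that its mean given $(y_i,\theta)$ is $\lambda m_i+b(1-\lambda)y_{ki}+\omega\theta$. Its variance given $(y_i,\theta)$ is
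\[
(1-\lambda)\sigma^2\big(a^2+(n-2)b^2\big)+(n-1)b^2\tau^2=(1-\lambda)\eta^2\big(1+(n-2)\lambda b\big).
\]
Averaging over $\theta$ gives \eqref{eq:meanm} and \eqref{eq:varm}. \hfill$\blacksquare$

\end{document}
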